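\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\begin{document}
\title{Dependence of the Gauss-Newton limit on the starting point in convex composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gauss-Newton method for convex composite optimization selects one of the many solutions of an inclusion $F(x)\in C$. We determine how this solution depends on the starting point. Under regularity and with steps of minimal norm, the limit has modulus of continuity $\exp\big(-\sqrt{(8/3)\log(1/q)\log(1/\delta)}\,\big)$ for every $q<1$ above the $R$-quadratic convergence factor. This modulus is optimal, including the constant $8/3$. In particular the limit need not be H\"older continuous, and this failure occurs even for three polynomial constraints. If the norm of a step may exceed the minimum by an arbitrarily small fixed factor, then an explicit choice of steps makes the limit locally Lipschitz.

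\noindent
\textsc{AMSC: 65H10, 49J53, 90C31.}
\end{abstract}

\section{Introduction}\label{sec:int}

Let $h:\R^m\to\R$ be convex, with a nonempty set $C$ of minimizers, and let $F:\R^n\to\R^m$ be continuously differentiable. The problem
\begin{equation}\label{eq:p}
\min\; h(F(x))
\end{equation}
is solved by every solution of the inclusion
\begin{equation}\label{eq:inc}
F(x)\in C.
\end{equation}
Any nonempty closed convex set $C$ can occur here, since one may take $h=d(\cdot,C)$. The Gauss-Newton method of Burke and Ferris \cite{BF}, which extends a method of Robinson \cite{Rob72}, solves the linearized problem by a step whose norm is at most $\eta\geq1$ times the least possible. Li and Ng \cite{LN}, and Ferreira, Gon\c calves and Oliveira \cite{FGO} by means of a majorant condition, gave semi-local criteria for its convergence to a solution of \eqref{eq:inc}.

The proof in \cite{FGO} treats a whole region that is invariant under the iteration. For $\eta=1$ and the Euclidean norm the step is unique, so the method defines a map $\Phi$ from this region to the solution set, sending each starting point to its limit. The solutions of \eqref{eq:inc} are usually not isolated, and $\Phi$ records which one the method returns. We ask how regular $\Phi$ is.

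For smooth underdetermined equations with surjective derivative, Beyn \cite{Beyn} proved that $\Phi$ is smooth. Recently, Chen, He and Huang \cite{CHH} and Zheng and Chen \cite{ZC} proved smoothness of the limit maps of projection and Newton-type methods for intersections of manifolds. These results do not cover inequalities. For generalized equations, Dontchev and Rockafellar \cite{DR} obtained Lipschitz dependence of Newton sequences under strong regularity, in which case the solution is isolated. Arag\'on Artacho et al.\ \cite{ADGGV} need only metric regularity, but they study the set of all convergent Newton sequences, not the sequence with minimal steps.

The behavior of a single step is understood. The projection onto a moving convex set is H\"older continuous of order $1/2$ (Daniel \cite{Dan}, Attouch and Wets \cite{AW}). For moving polyhedra it is Lipschitz under constant rank conditions (see \cite{BR}), but not under the Mangasarian-Fromovitz condition alone (Robinson \cite{Rob82}). After $k$ steps the general estimate gives the exponent $2^{-k}$, which tends to zero. On the other hand, quadratic convergence makes the later steps very short. We know of no earlier study of the balance between these two effects. Our results are the following.
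\begin{itemize}
\item At regular points, with $\eta=1$, the map $\Phi$ has a modulus of continuity of the form $\exp(-c\sqrt{\log(1/\delta)})$, where $c$ is an explicit function of the rate of convergence (Theorem~\ref{th:main}).
\item The modulus and the constant $c$ are optimal. This holds for two inequalities in the plane, and also for polynomial $F$ (Theorem~\ref{th:sharp}). Thus an order of $p^2$ digits of the starting point determines $p$ digits of the limit, and that many may be needed.
\item For every $\eta>1$ there is an admissible choice of steps whose limit map is locally Lipschitz (Theorem~\ref{th:main}). So the tolerance $\eta$, which only restricts the convergence criteria of \cite{FGO,LN}, can be used to stabilize the method.
\end{itemize}

Section~\ref{sec:aux} fixes the notation and solves a scalar recurrence. Section~\ref{sec:pre} contains the algorithm and the estimates for one step. The two main theorems are stated and proved in Section~\ref{sec:main}. In Section~\ref{sec:sc} we express the modulus in terms of the majorant function. We also show there that H\"older continuity fails for simple polynomial problems, and that quasi-regularity does not even imply continuity.

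\subsection{Notation and auxiliary result}\label{sec:aux}

Norms are Euclidean unless we say otherwise. We write $B(x,r)$ and $B[x,r]$ for open and closed balls, $d(x,W)$ for the distance to a set $W$, and $W^o:=\{v:\langle v,w\rangle\leq0\ \forall w\in W\}$. The normal cone to $C$ is $N_C$. For $q,\delta\in(0,1)$ let
\[
\omega_q(\delta):=\exp\left(-\sqrt{\tfrac83\,\log(1/q)\,\log(1/\delta)}\right),\qquad \omega_q(0):=0.
\]
As $\delta\to0$, this function tends to zero more slowly than every positive power of $\delta$.

\begin{proposition}\label{pr:rec}
Given $q\in(0,1)$ and $b>0$, there is $M$ with the following property. If $\delta_0=\delta\in(0,1)$ and $0\leq\delta_{k+1}\leq\delta_k+bq^{2^k}\sqrt{\delta_k}$ for all $k$, then $\delta_k\leq M\omega_q(\delta)$ for all $k$.
\end{proposition}
\begin{proof}
Put $\varepsilon_k:=q^{(2/3)2^k}\delta^{2^{-k}}$. Then $\varepsilon_{k+1}=q^{2^k}\sqrt{\varepsilon_k}$, and the arithmetic-geometric mean inequality, applied to $\log(1/\varepsilon_k)$, gives $\varepsilon_k\leq\omega_q(\delta)$. Each of the ratios
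\[
\varepsilon_{k+1}/\varepsilon_k=q^{(2/3)2^k}\delta^{-2^{-k-1}}
\]
is at most $q^{2/3}$ times the preceding one. Let $N$ be the first index with $\varepsilon_{N+1}<\varepsilon_N$. Then $\varepsilon_k\leq\varepsilon_{k+1}$ for $k<N$, and $\varepsilon_k\leq q^{2/3}\varepsilon_{k+1}$ for $k<N-1$.

Choose $A\geq q^{-2/3}$ with $q^{2/3}A+b\sqrt A\leq A$. We have $\delta_0\leq A\varepsilon_0$, and $\delta_k\leq A\varepsilon_k$ implies $\delta_{k+1}\leq A\varepsilon_k+b\sqrt A\,\varepsilon_{k+1}$. Hence $\delta_k\leq A\varepsilon_k$ for $k<N$, and $\delta_N\leq2A\varepsilon_N$.

For the remaining indices we use $\sqrt{\delta_{k+1}}\leq\sqrt{\delta_k}+bq^{2^k}/2$ and $q^{2^N}<\sqrt{\varepsilon_N}$. They give
\[
\sqrt{\delta_k}\leq\left(\sqrt{2A}+\frac{b}{2(1-q)}\right)\sqrt{\varepsilon_N},\qquad k\geq N.\qedhere
\]
\end{proof}

\section{Preliminaries}\label{sec:pre}

For $x\in\R^n$ define
\[
\ell_x(y):=F(x)+F'(x)(y-x),\qquad L(x):=\{y:\ell_x(y)\in C\},\qquad \rho(x):=d(x,L(x)).
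\]
In the notation of \cite{FGO}, $L(x)=x+D_C(x)$. When $L(x)$ is nonempty it is the set of minimizers of $h\circ\ell_x$, and we denote the projection onto it by $P_x$. As long as these sets are nonempty, the method of \cite{BF,FGO,LN} with step bound $\Delta=+\infty$ takes the following form.

\begin{algorithm}\label{alg}
Given $\eta\geq1$ and $x_0\in\R^n$, choose for $k=0,1,\ldots$ a point
\[
x_{k+1}\in L(x_k)\qquad\text{with}\qquad\|x_{k+1}-x_k\|\leq\eta\rho(x_k).
\]
\end{algorithm}

A sequence that reaches a solution remains there. All our statements are local and involve uniformly bounded steps, so they also hold for every sufficiently large finite $\Delta$.

\subsection{Regularity}

We use the notion of regularity introduced in \cite{BF}.

\begin{definition}
A point $x$ is regular if $\operatorname{Ker}(F'(x)^T)\cap(C-F(x))^o=\{0\}$. We denote by $\Reg$ the set of regular points near which $F'$ is Lipschitz.
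\end{definition}

The \emph{Robinson condition} $F'(x)\R^n-C=\R^m$ implies regularity \cite[Lemma~25]{FGO}. For a cone $C$ it holds whenever $F'(x)d\in\operatorname{int}C$ for some $d$. The next proposition is a standard bound on multipliers, which we prove in the form we need.

\begin{proposition}\label{pr:reg}
Let $\bar x\in\Reg$. There are $K,\kappa>0$ and an open ball $B\subset\Reg$, with center $\bar x$ and radius less than $1/2$, such that $F'$ is $K$-Lipschitz on $B$ and the following hold for all $x\in B$ and $z\in\R^n$:
\begin{itemize}
\item[{\bf i)}] $L(x)\neq\emptyset$, and for $y=P_xz$ there is $\lambda\in N_C(\ell_x(y))$ with
\[
z-y=F'(x)^T\lambda,\qquad\|\lambda\|\leq\kappa(1+\|z-x\|)\|z-y\|;
\]
\item[{\bf ii)}] $d(z,L(x))\leq\kappa(1+\|z-x\|)\,d(\ell_x(z),C)$. In particular, $\rho(x)\leq\kappa\,d(F(x),C)$.
\end{itemize}
\end{proposition}
\begin{proof}
The function
\[
\varphi(x,v):=\|F'(x)^Tv\|+\max\Big\{0,\ \sup_{w\in C}\langle v,w-F(x)\rangle\Big\}
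\]
is lower semicontinuous and positively homogeneous in $v$. A point $x$ is regular exactly when $\varphi(x,v)>0$ for all $v\neq0$. By compactness of the unit sphere, there are $\kappa$ and a small ball $B$ such that $\|v\|\leq\kappa\varphi(x,v)$ for all $x\in B$ and all $v$.

Let $x\in B$. The affine set $\ell_x(\R^n)$ meets the relative interior of $C$, because otherwise a separating vector $v\neq0$ would satisfy $\varphi(x,v)=0$. Hence $L(x)\ne\emptyset$, and the normal cone to $L(x)$ at $y$ is $F'(x)^TN_C(\ell_x(y))$ by \cite[Theorem~23.9]{Rock}. This provides $\lambda$. Moreover,
\[
\sup_{w\in C}\langle\lambda,w-F(x)\rangle=\langle\lambda,F'(x)(y-x)\rangle=\langle z-y,y-x\rangle\leq\|z-y\|\,\|z-x\|,
\]
which proves {\bf i}. For every $w\in C$ we have
$\|z-y\|^2=\langle\lambda,\ell_x(z)-\ell_x(y)\rangle\leq\langle\lambda,\ell_x(z)-w\rangle$,
and {\bf ii} follows from the bound on $\lambda$.
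\end{proof}

We call such a ball a \emph{regular ball}. Note that $\Reg$ is open and that $\rho$ is bounded on each regular ball.

\subsection{The iteration maps}

For $\eta\geq1$ and $x\in\Reg$ define
\begin{equation}\label{eq:G}
\begin{aligned}
a(x)&:=\sqrt{\eta^2-1}\;\rho(x)\min\{1,\sqrt{\rho(x)}\},\\
G_\eta(x)&:=\frac1{\operatorname{vol}B(0,1)}\int_{B(0,1)}P_x\big(x+a(x)z\big)\,dz.
\end{aligned}
\end{equation}
Thus $G_1(x)=P_xx$ is the only iterate allowed when $\eta=1$. The averaging for $\eta>1$, and the integration by parts in Lemma~\ref{le:eta}, are modeled on the classical proof that the Steiner point of a convex body is a Lipschitz function of the body; see \cite{Sch}.

\begin{proposition}\label{pr:adm}
For $x\in\Reg$ we have $G_\eta(x)\in L(x)$ and $\|G_\eta(x)-x\|\leq\eta\rho(x)$. Hence $x_{k+1}=G_\eta(x_k)$ is an instance of Algorithm~\ref{alg}.
\end{proposition}
\begin{proof}
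Let $p=P_xx$ and $y=P_x(x+z)$. From $\langle x+z-y,p-y\rangle\leq0$ we get
\begin{align*}
\|y-x\|^2&=\rho(x)^2+2\langle y-x,y-p\rangle-\|y-p\|^2\\
&\leq\rho(x)^2+2\langle z,y-p\rangle-\|y-p\|^2\leq\rho(x)^2+\|z\|^2.
\end{align*}
So the integrand in \eqref{eq:G} takes its values in the closed convex set $L(x)\cap B[x,\eta\rho(x)]$.
\end{proof}

In the rest of this section $B$ is a regular ball, $x,x'\in B$, and
\[
\delta:=\|x-x'\|<1,\qquad r:=\max\{\rho(x),\rho(x')\}.
\]
The letter $c$ denotes positive constants that do not depend on $x,x'$. The affine map $E:=\ell_x-\ell_{x'}$ satisfies $E(y)=F(x)-\ell_{x'}(x)+(F'(x)-F'(x'))(y-x)$. This identity and the one with $x,x'$ exchanged give
\begin{equation}\label{eq:E}
\|E(y)\|\leq K\delta\big(\min\{\|y-x\|,\|y-x'\|\}+\delta/2\big).
\end{equation}
The square root in the next lemma is the classical one of \cite{AW,Dan}. For our purpose the factor $r$ in front of it is essential.

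\begin{lemma}\label{le:one}
We have $\|G_1(x)-G_1(x')\|\leq\delta+cr\sqrt\delta$. If $F'$ is surjective at the center of $B$ and $B$ is small enough, then $\|G_1(x)-G_1(x')\|\leq(1+cr)\delta$.
\end{lemma}
\begin{proof}
Let $y=G_1(x)$, $y'=G_1(x')$ and $D=\|y-y'\|$. Proposition~\ref{pr:reg} provides multipliers $\lambda,\lambda'$ of norm at most $\kappa r$. Since $\ell_{x'}(y')\in C$,
\[
\langle x-y,y'-y\rangle=\langle\lambda,\ell_x(y')-\ell_x(y)\rangle\leq\langle\lambda,E(y')\rangle.
\]
In the same way $\langle x'-y',y-y'\rangle\leq-\langle\lambda',E(y)\rangle$. Adding these inequalities, we obtain
\begin{equation}\label{eq:D}
D^2\leq\delta D+\langle\lambda,E(y')\rangle-\langle\lambda',E(y)\rangle.
\end{equation}
Now \eqref{eq:E}, $2\delta D\leq\delta^2+D^2$ and $\delta<1$ yield
\[
D^2\leq\delta^2+2\kappa Kr\delta^2+4\kappa Kr^2\delta\leq(\delta+cr\sqrt\delta)^2.
\]

For the second statement we may assume that $D>\delta$, and that $\|v\|\leq c\|F'(x)^Tv\|$ for all $v$ and all $x\in B$. The identity
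\[
F'(x)^T(\lambda-\lambda')=(x-x')-(y-y')+(F'(x')-F'(x))^T\lambda'
\]
then shows that $\|\lambda-\lambda'\|\leq cD$. We also have $\|\lambda-\lambda'\|\leq2\kappa r$. So the last two terms of \eqref{eq:D} add up to
\[
\langle\lambda-\lambda',E(y)\rangle+\langle\lambda,(F'(x)-F'(x'))(y'-y)\rangle\leq cr\delta D,
\]
and we divide \eqref{eq:D} by $D$.
\end{proof}

\begin{lemma}\label{le:eta}
The function $\rho$ is Lipschitz on $B$. If $\eta>1$, then
\[
\|G_\eta(x)-G_\eta(x')\|\leq(1+c\sqrt r)\,\delta.
\]
\end{lemma}
\begin{proof}
Let $z$ range over a fixed bounded set. The point $y=P_xz$ satisfies $\|y-x\|\leq\|z-x\|+r$, and Proposition~\ref{pr:reg}~{\bf ii} gives $d(y,L(x'))\leq c\|E(y)\|$. By \eqref{eq:E} and symmetry,
\begin{equation}\label{eq:dist}
|d(z,L(x))-d(z,L(x'))|\leq c\delta(\|z-x\|+r+\delta).
\end{equation}
Taking $z=x$ we find $|\rho(x)-\rho(x')|\leq c\delta$. Consequently $|a(x)-a(x')|\leq c\sqrt r\,\delta$.

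Suppose that $r\leq\delta$. Since projections are nonexpansive, $G_\eta$ and $G_1$ differ by at most $cr^{3/2}\leq c\sqrt r\,\delta$ at $x$ and at $x'$. As $r\sqrt\delta\leq\sqrt r\,\delta$, the claim follows from Lemma~\ref{le:one}.

Suppose now that $\delta<r$ and, without loss of generality, that $\rho(x)=r$. Then $r^{3/2}/c\leq a(x)\leq cr$. Let $H$ be the mean of $P_{x'}$ over $B(x,a(x))$. Nonexpansiveness gives
\[
\|H-G_\eta(x')\|\leq\delta+|a(x)-a(x')|\leq(1+c\sqrt r)\delta.
\]
Next, $P_x-P_{x'}$ is the gradient of the $C^1$ function
\[
\psi(z):=\tfrac12d(z,L(x'))^2-\tfrac12d(z,L(x))^2.
\]
On $B[x,a(x)]$ both distances are at most $cr$, so $|\psi|\leq cr^2\delta$ there by \eqref{eq:dist}. The vector $G_\eta(x)-H$ is the mean of $\nabla\psi$ over this ball. By the divergence theorem,
\[
\|G_\eta(x)-H\|\leq\frac n{a(x)}\max_{B[x,a(x)]}|\psi|\leq c\sqrt r\,\delta.\qedhere
\]
\end{proof}

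\section{Stability analysis for the Gauss-Newton method}\label{sec:main}

Let $\Omega_\eta$ be the set of points $x_0$ for which the sequence $x_{k+1}=G_\eta(x_k)$ stays in $\Reg$ and converges to a point of $\Reg$. For $x_0\in\Omega_\eta$ define the \emph{limit map} and the \emph{$R$-quadratic convergence factor} by
\[
\Phi_\eta(x_0):=\lim_{k\to\infty}x_k,\qquad q_\eta(x_0):=\limsup_{k\to\infty}\rho(x_k)^{2^{-k}}.
\]
Every solution of \eqref{eq:inc} in $\Reg$ belongs to $\Omega_\eta$ and is fixed by $\Phi_\eta$. A semi-local criterion for membership in $\Omega_\eta$ is given in Section~\ref{sec:maj}. Our two main theorems are:

\begin{theorem}\label{th:main}
For every $\eta\geq1$ the set $\Omega_\eta$ is open. Let $x_0\in\Omega_\eta$ and $x_*=\Phi_\eta(x_0)$. Then $F(x_*)\in C$, $q_\eta(x_0)<1$, and the following hold:
\begin{itemize}
\item[{\bf i)}] if $\eta=1$ and $q_1(x_0)<q<1$, there are $M>0$ and a neighborhood $V$ of $x_0$ such that
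\begin{equation}\label{eq:mod}
\|\Phi_1(x)-\Phi_1(x')\|\leq M\,\omega_q(\|x-x'\|),\qquad x,x'\in V;
\end{equation}
\item[{\bf ii)}] if $\eta=1$ and $F'$ is surjective at $x_*$ and at every $x_k$, then $\Phi_1$ is Lipschitz near $x_0$;
\item[{\bf iii)}] if $\eta>1$, then $\Phi_\eta$ is Lipschitz near $x_0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:sharp}
Let $q\in(0,1)$. There are a map $F:\R^2\to\R^m$ and a closed convex cone $C$ with the following properties. The point $x_0=0$ belongs to $\Omega_1$, the Robinson condition holds at all its iterates and at their limit, and $q_1(x_0)=q$. Moreover, there are $c>0$ and points $a_N\neq b_N$, both tending to $x_0$, such that
\begin{equation}\label{eq:low}
\|\Phi_1(a_N)-\Phi_1(b_N)\|\geq c\,\frac{\omega_q(\|a_N-b_N\|)}{\big(\log(1/\|a_N-b_N\|)\big)^{3/2}}.
\end{equation}
The data can be chosen in either of two ways:
\begin{itemize}
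\item[{\bf a)}] $C=\R^2_-$, and $F'$ is Lipschitz on $\R^2$;
\item[{\bf b)}] $m=7$, and $F$ is a polynomial map.
\end{itemize}
\end{theorem}

\begin{remark}
In these examples $\Phi_1$ is not H\"older continuous of any order near $x_0$, and \eqref{eq:mod} fails for every $q<q_1(x_0)$. Equivalently, the number $8/3$ in the definition of $\omega_q$ cannot be increased in Theorem~\ref{th:main}.
\end{remark}

\subsection{Proof of stability}

We first show that quadratic convergence is uniform near $x_0$, with an arbitrarily small loss in the factor.

\begin{lemma}\label{le:unif}
Let $x_0\in\Omega_\eta$ and $x_*=\Phi_\eta(x_0)$. Then $F(x_*)\in C$ and $q_\eta(x_0)<1$. Fix $q\in(q_\eta(x_0),1)$ and regular balls $B_*,B_0,B_1,\ldots$ centered at $x_*,x_0,x_1,\ldots$. There are $A$, $N$ and a neighborhood $V\subset\Omega_\eta$ of $x_0$ such that
\[
G_\eta^k(V)\subset B_k\quad(k<N),\qquad G_\eta^k(V)\subset B_*\quad(k\geq N),
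\]
and $\rho(G_\eta^k(x))\leq Aq^{2^k}$ for all $x\in V$ and $k\geq0$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{le:one} and~\ref{le:eta}, $G_\eta$ and $\rho$ are continuous on $\Reg$. Since $\rho(x_k)\leq\|x_{k+1}-x_k\|\to0$, we have $\rho(x_*)=0$, that is, $F(x_*)\in C$. If $x$ and $y=G_\eta(x)$ lie in $B_*$, then Propositions~\ref{pr:reg} and~\ref{pr:adm} give
\begin{equation}\label{eq:quad}
\rho(y)\leq\kappa\|F(y)-\ell_x(y)\|\leq b\rho(x)^2,\qquad b:=\max\{1,\kappa K\eta^2/2\}.
\end{equation}
Hence $q_\eta(x_0)<1$.

Write $B_*=B(x_*,3\varepsilon)$. Choose $N$ so large that $\eta\sum_{k\geq N}q^{2^k}<\varepsilon$ and that
\[
\|G_\eta^N(x)-x_*\|<\varepsilon,\qquad b\rho(G_\eta^N(x))<q^{2^N}
\]
hold for $x=x_0$. By continuity they hold on a neighborhood $V$ of $x_0$, which we shrink so that $G_\eta^k(V)\subset B_k$ for $k<N$. By \eqref{eq:quad} and induction, for $x\in V$ and $k\geq N$ we have $G_\eta^k(x)\in B(x_*,2\varepsilon)$ and $b\rho(G_\eta^k(x))\leq q^{2^k}$. So these iterates converge in $B_*$, and $V\subset\Omega_\eta$. Finally, $\rho$ is bounded on $B_0\cup\dots\cup B_{N-1}$, which gives $A$.
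\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:main}.}
Only items {\bf i}--{\bf iii} remain. Take $q$ and $V$ as in Lemma~\ref{le:unif}. For $x\neq x'$ in $V$ put $\delta_k:=\|G_\eta^k(x)-G_\eta^k(x')\|$. Only finitely many regular balls are involved, so the constants in Lemmas~\ref{le:one} and~\ref{le:eta} can be taken independent of $k$.

For $\eta=1$ we get $\delta_{k+1}\leq\delta_k+cAq^{2^k}\sqrt{\delta_k}$, and Proposition~\ref{pr:rec} proves {\bf i}. In case {\bf ii} we choose the balls small enough for the second part of Lemma~\ref{le:one}, and get $\delta_{k+1}\leq(1+cAq^{2^k})\delta_k$. In case {\bf iii}, Lemma~\ref{le:eta} gives $\delta_{k+1}\leq(1+c\sqrt A\,q^{2^{k-1}})\delta_k$. In both cases the infinite product of the factors converges.\qed

\subsection{Proof of sharpness}\label{sec:sharp}

We first prescribe pairs of sequences that separate almost as fast as Proposition~\ref{pr:rec} allows. Then we construct constraints for which they are Gauss-Newton sequences.

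Write $x=(s,u)\in\R^2$. Fix $q\in(0,1)$ and $\sigma\in(0,1]$, and let
\[
g(s):=\xi-s+s^2/2,\qquad\xi:=2q/(1+q)^2<1/2.
\]
We also regard $g$ as a function of $x$. Its zeros are $t_*=2q/(1+q)$ and $t_{**}=2/(1+q)$. Let $\{t_k\}$ be the Newton sequence of $g$ with $t_0=0$, and put $\tau_k:=t_{k+1}-t_k$ and $g_k:=g(t_k)$. The familiar identity $(t_*-t_k)/(t_{**}-t_k)=q^{2^k}$ shows that $\tau_k$ and $g_k$ lie between two positive multiples of $q^{2^k}$. Also $g_k=(1-t_k)\tau_k\leq(1-t_k)^2/2$ and $g_{k+1}=\tau_k^2/2$. Therefore
\begin{equation}\label{eq:gk}
0<g_k<\tfrac12,\qquad g_{k+1}\leq g_k/4,\qquad|t_j-t_k|\geq\max\{g_j,g_k\}\quad(j\neq k).
\end{equation}

Below, $N$ ranges over the integers $N\geq N_0$, where $N_0\geq4$ is large in terms of $q$ and $\sigma$. Define
\[
\delta_{k,N}:=8^{-N}q^{(2/3)(2^k+2^{2N-k})}\quad(0\leq k\leq N),\qquad\delta_{k,N}:=\delta_{N,N}\quad(k>N).
\]
These numbers are nondecreasing in $k$. Since $\delta_{N,N}=8^{-N}q^{(4/3)2^N}$ and $N_0$ is large,
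\begin{equation}\label{eq:del}
\delta_{k+1,N}^2=8^{-N}q^{2^{k+1}}\delta_{k,N}\quad(k<N),\qquad\delta_{N,N}\leq8^{-N}g_{N-1}^2.
\end{equation}
The \emph{prescribed sequences}, indexed by $k\geq0$, are
\[
x_k:=(t_k,0),\qquad a_{k,N}:=(t_k,2^{-N}),\qquad b_{k,N}:=(t_k,2^{-N}+\delta_{k,N}).
\]
All their steps are horizontal, except the steps from $b_{k,N}$ with $k<N$. For each such pair $(k,N)$ we introduce the polynomial
\[
w_{k,N}(s,u):=(g(s)-g_k)^3-(u-2^{-N})^2-(u-2^{-N})\big[\theta_{k,N}+4^{-N}(g(s)-g_k)\big],
\]
where
\[
\theta_{k,N}:=\frac{\delta_{k,N}}{\delta_{k+1,N}}\left(4^{-N}g_k-2\delta_{k+1,N}+\delta_{k,N}\right).
\]
The second relation in \eqref{eq:del} gives
\begin{equation}\label{eq:th}
\frac{4^{-N}g_k\,\delta_{k,N}}{2\delta_{k+1,N}}\leq\theta_{k,N}\leq4^{-N}g_k.
\end{equation}

For a scalar function $w$ write $w[x;y]:=w(x)+\langle\nabla w(x),y-x\rangle$. If $x=(t_j,2^{-N}+v)$ and $y=(t_{j+1},2^{-N}+v')$, then $g[x;y]=0$. Using $g'(t_j)\tau_j=-g_j$ we compute
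\begin{equation}\label{eq:lin}
\begin{aligned}
w_{k,N}[x;y]={}&-(g_j-g_k)^2(2g_j+g_k)-v(2v'-v)\\
&-v'\big[\theta_{k,N}+4^{-N}(g_j-g_k)\big]+4^{-N}vg_j.
\end{aligned}
\end{equation}

\begin{lemma}\label{le:feas}
If $x,y$ are consecutive points of a prescribed sequence, then $w_{k,N}[x;y]\leq0$ for all $N\geq N_0$ and $k<N$. Equality holds for $x=b_{k,N}$, $y=b_{k+1,N}$.
\end{lemma}
\begin{proof}
For the sequence $\{a_{j,N}\}$ we have $v=v'=0$ in \eqref{eq:lin}, and the claim is clear.

For $\{b_{j,N}\}$ we have $0\leq v\leq v'\leq\delta_{N,N}$. If $j=k$, then \eqref{eq:lin} vanishes by the definition of $\theta_{k,N}$. If $j\neq k$, put $\gamma:=\max\{g_j,g_k\}\geq g_{N-1}$. By \eqref{eq:gk} and \eqref{eq:del},
\[
w_{k,N}[x;y]\leq-\tfrac9{16}\gamma^3+4^{-N}v'g_k\leq-\tfrac9{16}\gamma^3+8^{-N}\gamma^3<0.
\]

There remain $\{x_j\}$ and the sequences with an index $N'\neq N$. We have $|2^{-N}-2^{-N'}|\geq\frac12\max\{2^{-N},2^{-N'}\}$ and $\delta_{j,N'}\leq2^{-N'}/16$. Hence, for all these sequences,
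\begin{equation}\label{eq:far}
|v|\geq2^{-N-2},\qquad|v'-v|\leq|v|/7.
\end{equation}
With \eqref{eq:gk} and \eqref{eq:th} this gives $w_{k,N}[x;y]\leq-v^2/2+2\cdot4^{-N}|v|$, which is nonpositive because $N\geq4$.
\end{proof}

\begin{lemma}\label{le:kkt}
For $k<N$, the point $b_{k+1,N}$ is the projection of $x=b_{k,N}$ onto
\[
\{y:\ g[x;y]\leq0,\ (g+\sigma w_{k,N})[x;y]\leq0\}.
\]
\end{lemma}
\begin{proof}
We omit the subscript $N$. Both constraints are active at $b_{k+1}$ by Lemma~\ref{le:feas}. Their gradients are
\[
n_1=-(1-t_k,\ 0),\qquad n_2=-\big((1-t_k)(1-\sigma4^{-N}\delta_k),\ \sigma(\theta_k+2\delta_k)\big).
\]
Thus $b_k-b_{k+1}=\mu_1n_1+\mu_2n_2$, where
\[
\mu_2=\frac{\delta_{k+1}-\delta_k}{\sigma(\theta_k+2\delta_k)}\geq0,\qquad
\mu_1=\frac{\tau_k}{1-t_k}-\mu_2(1-\sigma4^{-N}\delta_k)\geq\tau_k-\mu_2.
\]
By \eqref{eq:th} and \eqref{eq:del},
\[
\mu_2\leq\frac{2\cdot4^N\delta_{k+1}^2}{\sigma g_k\delta_k}=\frac{2^{1-N}q^{2^{k+1}}}{\sigma g_k}\leq\tau_k.
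\]
The last inequality holds for large $N_0$, uniformly in $k$, because $g_k\tau_k/q^{2^{k+1}}$ is bounded away from zero. So both multipliers are nonnegative.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:sharp}.}
In both constructions $g\leq0$ will be one of the constraints. A horizontal prescribed step from $x$ is the projection onto the half-plane $\{y:g[x;y]\leq0\}$. It is therefore the Gauss-Newton step as soon as it satisfies all the linearized constraints.

\emph{Construction {\bf a}.} For $k<N$ let $U_{k,N}$ be the open disc with center $a_{k,N}$ and radius $R_{k,N}:=4^{-N}g_k$. By \eqref{eq:gk}, \eqref{eq:del} and \eqref{eq:far}, these discs are disjoint, and the only prescribed points in $U_{k,N}$ are $a_{k,N}$ and $b_{k,N}$. Both lie in the concentric open disc of half the radius. Take a smooth function $\chi$ with compact support in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. Put
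\[
W(x):=\sum_{N\geq N_0}\sum_{k<N}\chi\Big(\frac{x-a_{k,N}}{R_{k,N}}\Big)w_{k,N}(x),\qquad F:=(g,\ g+\sigma W),\qquad C:=\R^2_-.
\]

At $a_{k,N}$ we have $w_{k,N}=0$ and $\|\nabla w_{k,N}\|=\theta_{k,N}\leq R_{k,N}$. The Hessian of $w_{k,N}$ is bounded on $U_{k,N}$ by an absolute constant. So the term with index $(k,N)$ is $O(R_{k,N}^2)$, its gradient is $O(R_{k,N})$, and its Hessian is bounded by an absolute constant $c_0$. Since the supports are disjoint, the series and the series of gradients converge uniformly, and $\nabla W$ is $c_0$-Lipschitz. Both $W$ and $\nabla W$ vanish outside the discs.

At a prescribed point outside the discs the two linearized constraints coincide, and the prescribed step is horizontal. Near $a_{k,N}$ and $b_{k,N}$ with $k<N$ we have $W=w_{k,N}$. Lemmas~\ref{le:feas} and~\ref{le:kkt} now show that all prescribed sequences are orbits of $G_1$. On the segment $[0,t_*]\times\{0\}$ we have $\partial_sF=(s-1,s-1)\in\operatorname{int}C$.

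\emph{Construction {\bf b}.} Let
\[
F:=(1,\ g,\ g^2,\ g^3,\ u,\ ug,\ u^2).
\]
Then $g+\sigma w_{k,N}=\langle\nu_{k,N},F\rangle$ for a bounded family of vectors $\nu_{k,N}\in\R^7$. Put
\[
C:=\{z\in\R^7:\ z_2\leq0,\ \langle\nu_{k,N},z\rangle\leq0\ \text{ for all }N\geq N_0,\ k<N\}.
\]
The set $L(x)$ is defined by the linearizations at $x$ of $g$ and of all the functions $g+\sigma w_{k,N}$. By Lemmas~\ref{le:feas} and~\ref{le:kkt}, the prescribed sequences are again orbits of $G_1$. On $[0,t_*]\times\{0\}$,
\[
\partial_s(g+\sigma w_{k,N})=g'(s)\big[1+3\sigma(g(s)-g_k)^2+\sigma8^{-N}\big]\leq g'(s)\leq t_*-1<0.
\]
As the vectors $\nu_{k,N}$ are bounded, $\partial_sF\in\operatorname{int}C$ on this segment.

\emph{Conclusion.} In both cases the Robinson condition holds on $[0,t_*]\times\{0\}$. Hence $x_0\in\Omega_1$, and $q_1(x_0)=\lim\tau_k^{2^{-k}}=q$. The points $a_N:=a_{0,N}$ and $b_N:=b_{0,N}$ tend to $x_0$, so they lie in $\Omega_1$ for large $N$. Put $\bar\delta_N:=q^{(2/3)4^N}$. Then $\|a_N-b_N\|\leq\bar\delta_N$, whereas
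\[
\|\Phi_1(a_N)-\Phi_1(b_N)\|=\delta_{N,N}=8^{-N}\omega_q(\bar\delta_N)=c\,\frac{\omega_q(\bar\delta_N)}{(\log(1/\bar\delta_N))^{3/2}},
\]
with $c=(\frac23\log(1/q))^{3/2}$. The last quotient is an increasing function of $\bar\delta_N$, and \eqref{eq:low} follows.\qed

\section{Special cases}\label{sec:sc}

We now combine Theorem~\ref{th:main} with the semi-local theory, and then examine polynomial problems and quasi-regular starting points.

\subsection{Stability result under the Robinson and majorant conditions}\label{sec:maj}

In this subsection the norm of $\R^m$ may be arbitrary, since it enters only the hypotheses. Following \cite{FGO}, a twice differentiable $f:[0,R)\to\R$ is a \emph{majorant function} for $F$ on $B(x_0,R)$ if $f(0)=0$, $f'(0)=-1$, $f'$ is convex and strictly increasing, and
\[
\|F'(y)-F'(x)\|\leq f'(\|y-x\|+\|x-x_0\|)-f'(\|x-x_0\|)
\]
whenever $\|y-x\|+\|x-x_0\|<R$. If $C$ is a cone and $x_0$ satisfies the Robinson condition, we put
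\[
\beta_0:=\sup_{\|y\|\leq1}\ \inf\{\|d\|:F'(x_0)d\in y+C\}<+\infty.
\]

\begin{theorem}\label{th:maj}
Let $C$ be a cone, let $x_0$ satisfy the Robinson condition, and let $f$ be a majorant function for $F$ on $B(x_0,R)$. Take $\eta\geq1$,
\[
\xi\geq\eta\beta_0\,d(F(x_0),C)>0,\qquad\alpha\geq\frac{\eta\beta_0}{1+(\eta-1)\beta_0[f'(\xi)+1]}.
\]
Suppose that $t\mapsto\xi+(\alpha-1)t+\alpha f(t)$ has a smallest zero $t_*\in(0,R)$ and that $\beta_0[f'(t_*)+1]<1$. Let $\{t_k\}$ be the Newton sequence of this function with $t_0=0$. Then $x_0\in\Omega_\eta$. If $\eta>1$, then $\Phi_\eta$ is Lipschitz near $x_0$. If $\eta=1$ and $\alpha=\beta_0$, then
\[
q_f:=\limsup_{k\to\infty}\,(t_*-t_k)^{2^{-k}}<1,
\]
and \eqref{eq:mod} holds for every $q\in(q_f,1)$.
\end{theorem}
\begin{proof}
By \cite[Theorem~23]{FGO}, every sequence generated by Algorithm~\ref{alg} from $x_0$ converges in $B[x_0,t_*]$ and satisfies $\|x_{k+1}-x_k\|\leq t_{k+1}-t_k$. On this ball
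\[
\beta_0\|F'(x)-F'(x_0)\|\leq\beta_0[f'(t_*)+1]<1,
\]
and such perturbations preserve the Robinson condition \cite[Theorem~1]{Rob72}. The majorant condition makes $F'$ locally Lipschitz on $B(x_0,R)$. So $B[x_0,t_*]\subset\Reg$ and $x_0\in\Omega_\eta$.

For $\eta=1$ and $\alpha=\beta_0$, the last hypothesis says that the zero $t_*$ is simple, which is condition {\bf h4} of \cite{FGO}. Hence $q_f<1$, and $\rho(x_k)\leq t_*-t_k$ gives $q_1(x_0)\leq q_f$. Theorem~\ref{th:main} completes the proof.
\end{proof}

\begin{remark}
Let $F'$ be $K$-Lipschitz on $\R^n$ and let $\eta=1$. With $f(t)=Kt^2/2-t$ the criterion is $2\beta_0K\xi<1$, and
\[
q_f=\frac{1-\sqrt{1-2\beta_0K\xi}}{1+\sqrt{1-2\beta_0K\xi}}.
\]
In construction {\bf a} of Section~\ref{sec:sharp}, with the maximum norm on the range, we have $\beta_0=1$ and $d(F(x_0),C)=\xi$, and we may take $K=1+c_0\sigma$. Thus $q_f\to q_1(x_0)$ as $\sigma\to0$. So $q_f$ cannot be replaced in Theorem~\ref{th:maj} by any smaller continuous function of $\beta_0K\xi$. Construction {\bf b} shows that assuming $F$ analytic, as in the Smale-type results of \cite{FGO}, does not improve Theorem~\ref{th:main}~{\bf i}.
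\end{remark}

\subsection{Instability results for polynomial problems}

In Theorem~\ref{th:sharp} either $F$ or $C$ is built from infinitely many pieces. The loss of H\"older continuity does not depend on this. In this subsection $g(s):=s+s^2$.

\begin{theorem}\label{th:poly}
Consider the following system in the variables $(s,\theta,w,u)\in\R^4$, with $C=\{0\}\times\R^2_-$:
\[
w-su=0,\qquad g(s)\leq0,\qquad g(s)-s(w-su)-\theta u\leq0.
\]
The origin is a solution satisfying the Robinson condition. For every small $s_0>0$, the map $\Phi_1$ is not H\"older continuous of any order on any neighborhood of $(s_0,0,0,0)$.
\end{theorem}
\begin{proof}
We have $F'(0)d=(d_w,d_s,d_s)$, so the Robinson condition holds at $0$, and $\Omega_1$ contains a neighborhood of $0$.

\emph{One step.} Put $e:=w-su$ and consider a point of
\[
Z:=\{0<s\leq\tfrac1{24},\quad0\leq\theta\leq\tfrac1{24},\quad0\leq u\leq\tfrac1{24},\quad0\leq e\leq s/2\}.
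\]
Write the step as $d=(-\tau,d_\theta,d_w,d_u)$, abbreviate $g=g(s)$ and $g'=g'(s)$, and mark values at the next iterate by $+$. The linearized system is equivalent to
\begin{gather}
d_w=sd_u-e-u\tau,\label{eq:c1}\\
g\leq g'\tau,\label{eq:c2}\\
g\leq(g'-e)\tau+\theta(u+d_u)+ud_\theta.\label{eq:c3}
\end{gather}
The choice $\tau=g/(g'-e)\leq s$, $d_\theta=d_u=0$ is feasible, so the minimal step satisfies $\|d\|\leq2s$. Let $\mu_1,\mu\geq0$ be the multipliers of \eqref{eq:c2} and \eqref{eq:c3}. After eliminating the multiplier of \eqref{eq:c1}, the optimality conditions read
\begin{equation}\label{eq:kkt}
\tau-ud_w=\mu_1g'+\mu(g'-e),\qquad d_\theta=\mu u,\qquad(1+s^2)d_u=\mu\theta+s(e+u\tau).
\end{equation}

By \eqref{eq:c2}, $\tau\geq s/2$. Hence $d_\theta,d_u\geq0$ and $s/4\leq\tau-ud_w\leq3s$. Since $1\leq g'-e\leq2$, we get $\mu\leq3s$. At least one of \eqref{eq:c2} and \eqref{eq:c3} is active, and in either case $g/g'\leq\tau\leq g/(g'-e)$. These bounds, with \eqref{eq:c1} and \eqref{eq:kkt}, give
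\[
s^2/3\leq s_+\leq s^2,\qquad d_\theta\leq3su,\qquad d_u\leq s/6,\qquad0\leq e_+=\tau d_u\leq s_+/2.
\]
If \eqref{eq:c2} is inactive, then $\mu_1=0$ and $\mu\geq s/8$. If it is active, we substitute $g=g'\tau$ in \eqref{eq:c3}. Therefore
\begin{equation}\label{eq:alt}
d_u\geq s\theta/16\qquad\text{or}\qquad e\tau\leq\theta_+u_+.
\end{equation}

\emph{Two orbits.} Suppose that $\Phi_1$ is H\"older of order $\gamma>0$ near $(s_0,0,0,0)$. Fix an integer $N>1/\gamma$, and let $\varepsilon\downarrow0$. The orbit of $(s_0,\varepsilon,0,0)$ moves only in $s$, and its limit is $(0,\varepsilon,0,0)$.

Let $(s_k,\theta_k,w_k,u_k)$ be the orbit of $(s_0,\varepsilon,\varepsilon^N,0)$. By induction it stays in $Z$, because $\sum s_k\leq1/12$ and so the total increases of $u$ and $\theta$ are at most $1/72$. The sequence $u_k$ is nondecreasing, so the H\"older assumption gives
\[
\sup_ku_k=O(\varepsilon^{N\gamma})=o(\varepsilon).
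\]
Hence $\varepsilon\leq\theta_k\leq2\varepsilon$ for small $\varepsilon$. For $k<N$ the numbers $s_k$ and $\tau_k$ are bounded below by a positive constant independent of $\varepsilon$. So the first alternative in \eqref{eq:alt} is impossible for these $k$. The second one, with $e_0=\varepsilon^N$ and $e_k=\tau_{k-1}(u_k-u_{k-1})$, yields
\[
u_1\geq c\,\varepsilon^{N-1},\qquad u_{k+1}\geq\frac c\varepsilon\,(u_k-u_{k-1})\quad(1\leq k<N),
\]
where $c>0$ does not depend on $\varepsilon$. Since $u_0=0$, for $\varepsilon\leq c/4$ induction gives $u_{k+1}\geq cu_k/(2\varepsilon)\geq2u_k$. Thus $u_N\geq c(c/2)^{N-1}$, which contradicts $u_N=o(\varepsilon)$.
\end{proof}

For a matrix inequality, H\"older estimates can fail even when one of the two starting points is kept fixed.

\begin{theorem}\label{th:sdp}
Let $C$ be the cone of positive semidefinite symmetric $2\times2$ matrices, and let
\[
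F(s,u):=u\begin{pmatrix}1&s\\ s&s^2\end{pmatrix}-g(s)I.
\]
The origin is a solution satisfying the Robinson condition. For every small $s_0>0$ there is $A>0$ such that, for all small $\delta>0$,
\[
\|\Phi_1(s_0,\delta)-\Phi_1(s_0,0)\|\geq\exp\left(-A\,(\log(1/\delta))^{\log2/\log3}\right).
\]
\end{theorem}
\begin{proof}
The Robinson condition holds at $0$ because $F'(0)(-1,0)=I$. The linearization at $(s,u)$, evaluated at $(s-\tau,v)$, has the form $Q+zI$, where
\[
z=g'(s)\tau-g(s),\qquad\det Q=-u^2\tau^2,\qquad T:=\operatorname{tr}Q=(1+s^2)v-2su\tau.
\]
It belongs to $C$ if and only if
\begin{equation}\label{eq:psd}
z\geq0,\qquad z+T\geq0,\qquad z(z+T)\geq u^2\tau^2.
\end{equation}
Increasing $v$ preserves \eqref{eq:psd}, so the coordinate $u$ never decreases along an orbit. If $u=0$ and $s>0$, the minimal step has $v=0$ and $\tau=\bar\tau:=g(s)/g'(s)$. Hence $\Phi_1(s_0,0)=0$.

Now let $s>0$ be small and $0<u\leq s^3$, and put $p:=su^{2/3}\geq u$. Below, $c$ denotes absolute constants. The choice $v=p$, $z=2p^2/s$ has $\tau\leq s$ and $T\geq p/2$, so it satisfies \eqref{eq:psd}. Comparing with this choice, we see that the minimal step satisfies
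\[
\tau^2-\bar\tau^2+(v-u)^2\leq5p^2.
\]
For this step, therefore, $z\leq cp^2/s\leq cs^2p$. Then \eqref{eq:psd} gives $z+T\geq u^2\bar\tau^2/z\geq p/c$. As $s$ is small, the next iterate satisfies
\[
u_+=v\geq su^{2/3}/c,\qquad s^2/2\leq s_+\leq s^2.
\]

Along the orbit of $(s_0,\delta)$ put $b_k:=\log(s_k^3/u_k)$. As long as $b_0,\ldots,b_k\geq0$, the last inequalities give
\[
b_{k+1}\leq\tfrac23b_k+3\log s_k+\log c\leq\tfrac23b_k-2^k.
\]
So there is a first index $N$ with $b_N<0$. If $N\geq2$, then $0\leq b_{N-1}\leq(2/3)^{N-1}b_0-2^{N-2}$. Thus $3^{N-1}\leq2\log(1/\delta)$ for small $\delta$, and this also holds if $N<2$. The second coordinate of the limit is at least $u_N>s_N^3\geq(s_0/2)^{3\cdot2^N}$, and the result follows.
\end{proof}

\subsection{Discontinuity at a quasi-regular starting point}

The convergence theorems of \cite{FGO,LN} need only a \emph{quasi-regular} starting point $x_0$. This means that, near $x_0$, the sets $L(x)$ are nonempty and $\rho(x)\leq\beta\,d(F(x),C)$ for some $\beta$. This hypothesis cannot replace regularity in Theorem~\ref{th:main}.

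\begin{proposition}
Let $F(s,u)=(s,\ s(u-s)^2)$ and $C=\{0\}$. Every point is quasi-regular, and Algorithm~\ref{alg} with $\eta=1$ reaches a solution in at most one step. This solution is a discontinuous function of the starting point at every $(s,s)$ with $s\neq0$.
\end{proposition}
\begin{proof}
The step $d=(-s,-s)$ always solves the linearized equation, so $\rho\leq\sqrt2\,\|F\|$ on $\R^2$. Points with $s=0$ are solutions. If $s\neq0$ and $u\neq s$, then $F'(s,u)$ is invertible and the next iterate is $(0,u-s)$. If $u=s\neq0$, the second linearized equation is void and the next iterate is $(0,s)$.
\end{proof}

\end{document}
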